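# Safety beyond Augmented Barrier Certificates for Linear Stochastic Hybrid Systems with Unknown Jump Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety controllers for stochastic hybrid systems with unknown jump times can be designed on an augmented system, in which a counter enables flows and jumps nondeterministically. The two systems have the same trajectories. We ask whether they can be made equally safe, and answer this for linear dynamics with unconstrained inputs and nondegenerate Gaussian noise. Safety is measured by the smallest radius within which the state can be kept for $T$ transitions with a prescribed probability. We prove that an augmented control barrier certificate exists if and only if the radius of the original system is $o(\sqrt T)$. When the robust growth rate $\varrho$ exceeds one, the augmented system needs radius $\varrho^{T+o(T)}$, whereas a polynomial radius suffices for the original system if it is controllable along every schedule. Outside a degenerate case, we characterize the optimal exponent exactly. It is at least $1+\ln\varrho/h$, where $h$ is the entropy of the jump schedules, and this bound is asymptotically sharp. For a planar family, the exponent is computed explicitly and takes every value in $(1,\infty)$.

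**Keywords:** stochastic hybrid systems, control barrier certificates, converse theorems, unknown jump times

## 1 Introduction

Barrier certificates bound the probability that a stochastic system reaches an unsafe set (Prajna et al., 2007). For stochastic hybrid systems (SHSs) whose inter-jump times are only known to lie in a window, Lavaei et al. (2022) and Zaker et al. (2024) construct such certificates on an *augmented* SHS (A-SHS), adapted from Swikir et al. (2021). A counter records the time since the last jump. An augmented control barrier certificate (A-CBC) must then supply one input that works for every transition the counter enables. The SHS and the A-SHS have the same trajectories (Zaker et al., 2024, Proposition 2.10), so the method is sound.

The two models nevertheless pose different control problems. In the SHS, the jump times form a fixed sequence that the controller does not know. An A-CBC also protects against jump times that react to the noise. This raises a question that does not appear to have been studied: *if no A-CBC exists, how safe can the original SHS still be made?*

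We answer it for linear SHSs with unconstrained inputs and nondegenerate Gaussian noise. Let $R_{\rm fix}(T)$ and $R_{\rm aug}(T)$ be the optimal safe radii of the SHS and the A-SHS over $T$ transitions. We introduce noise-free growth rates $\varrho_p$ for $0<p\le1$, with $\varrho=\varrho_1$, and prove the following.

- An A-CBC exists if and only if $\varrho<1$. Both radii are then $O(\sqrt{\ln T})$, and otherwise both are at least $c\sqrt T$ (Theorem 4.1).
- If $\varrho>1$, then $R_{\rm aug}(T)=\varrho^{T+o(T)}$ (Theorem 4.2).
- If $\varrho_p<1$, then $R_{\rm fix}(T)\le CT^{1/p}$. If $\varrho_p>1$, then $R_{\rm fix}(T)\ge cT^{1/p}$ (Theorem 5.1).

For systems that are controllable along every schedule, $\varrho_p\to0$ as $p\to0$. Passing to the augmented model can therefore turn a polynomial radius into an exponential one. The polynomial radius is attained by deterministic controllers that use the plant's own noise to guess the coming jump times.

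The rate $\varrho$ is the counter-constrained version of the resilient stabilizing rate of Hu et al. (2017). The norms and seminorms used below are standard tools (Barabanov, 1988; Blanchini, 1995; Hu et al., 2017), and so is the construction of a certificate when $\varrho<1$. Those works concern noise-free systems, as does the recent Lyapunov theory for linear impulsive systems of Briat et al. (2026). Our converse theorem assumes only that a noisy system is safe with some fixed positive probability under each fixed schedule.

The closest work on fractional moments is that of Ranade and Sahai (2019), which continues Athans et al. (1977). They study scalar systems with i.i.d. actuation gains of known law, and observe that a controller can profit from betting on an atom of that law. Our upper bound uses this idea. Here, however, the dimension is arbitrary, the schedule has no law, and the lower bounds must defeat every nonlinear controller with a schedule chosen in advance. That randomization helps against oblivious adversaries is familiar from coding and online algorithms (Blackwell et al., 1960; Ben-David et al., 1994). Replacing randomization by an atomless observation goes back to Dvoretzky et al. (1951).

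## 2 Stochastic Hybrid Systems

### 2.1 Notation

The Euclidean norm and its induced matrix norm are denoted by $\|\cdot\|$, and $\mathsf b_1,\dots,\mathsf b_n$ is the standard basis of $\mathbb R^n$. Positive constants $c,C$ may change from line to line. They may depend on the system, the exponent $p$ and the risk level, but not on the horizon, the radius, the schedule or the controller.

### 2.2 Linear SHS and augmented SHS

We consider the SHS
$$
\begin{cases}
\mathsf dx=(Ax+B\nu)\,\mathsf dt+\sigma\,\mathsf d\mathbb W_t, & t\notin\Delta,\\
x(t)=Jx(t^-)+H\nu(t)+\varsigma(t), & t\in\Delta,
\end{cases}
$$
with $x\in\mathbb R^n$ and $\nu\in\mathbb R^m$. The gaps between the jump times in $\Delta$ belong to $\{\varepsilon_1\tau,\dots,\varepsilon_2\tau\}$, where $1\le\varepsilon_1<\varepsilon_2$ are integers. The matrix $\sigma\sigma^\top$ is positive definite. The variables $\varsigma(t)$ are i.i.d., centered, nondegenerate Gaussian and independent of $\mathbb W$. There is no Poisson term.

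The A-SHS has a counter $\vartheta\in\{0,\dots,\varepsilon_2\}$ and two transitions:

- the *flow* $\mathsf f$ is enabled if $\vartheta<\varepsilon_2$, and increments the counter;
- the *jump* $\mathsf j$ is enabled if $\vartheta\ge\varepsilon_1$, and resets it to zero.

We write $\vartheta^e$ for the counter after transition $e$. With the input held during each flow, the $k$-th transition $e_k$ gives
$$
x_{k+1}=\hat x_k(e_k)+\Sigma_{e_k}^{1/2}\xi_k,\qquad \hat x_k(e):=A_ex_k+B_e\nu_k. \tag{2.1}
$$
Here $A_{\mathsf f}=\exp(A\tau)$, $B_{\mathsf f}=\int_0^\tau\exp(As)B\,\mathsf ds$, $A_{\mathsf j}=J$ and $B_{\mathsf j}=H$. Both matrices $\Sigma_e$ are positive definite, and the $\xi_k$ are independent standard Gaussian vectors. We start from $(x_0,\vartheta_0)=(0,0)$. A *word* is a finite sequence of successively enabled transitions, and a *schedule* is an infinite one.

### 2.3 Safety specification

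A *controller* chooses $\nu_k$ as a Borel function of $(x_0,\vartheta_0,\dots,x_k,\vartheta_k)$ and of a random seed independent of the noise. It thus knows the past transitions but not $e_k$. It is *deterministic* if it ignores the seed. A *scheduler* chooses an enabled $e_k$ as a Borel function of the history and of $\nu_k$. Against a deterministic controller, seeing $\nu_k$ gives the scheduler no extra information.

**Definition 2.1.** The optimal risk of the SHS is
$$
P_{\rm fix}(T,R)=\inf_{\text{controllers}}\ \sup_{\text{schedules}}\ \mathbb P\Big\{\max_{k\le T}\|x_k\|>R\Big\}.
$$
The optimal risk $P_{\rm aug}(T,R)$ of the A-SHS is defined with the supremum taken over schedulers. For a fixed risk level $\delta\in(0,1)$, the *safe radius* $R_{\rm fix}(T)$ is the infimum of all $R$ with $P_{\rm fix}(T,R)\le\delta$. The radius $R_{\rm aug}(T)$ is defined likewise.

Clearly $R_{\rm fix}\le R_{\rm aug}$. All our upper bounds are attained by deterministic controllers, and all our lower bounds hold for randomized ones.

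**Definition 2.2.** A finite Borel function $\mathcal B(x,\vartheta)$ is an *A-CBC* if there exist $\kappa>0$, $\gamma\in(0,1)$, $\eta\ge0$ and a Borel feedback $\nu(x,\vartheta)$ such that, for all $(x,\vartheta)$ and every enabled $e$,
$$
\mathcal B(x,\vartheta)\ge\kappa\|x\|^2,\qquad
\mathbb E\,\mathcal B\big(A_ex+B_e\nu(x,\vartheta)+\Sigma_e^{1/2}\xi_0,\ \vartheta^e\big)\le\gamma\mathcal B(x,\vartheta)+\eta .
$$

This is Definition 3.1 of Zaker et al. (2024) for an isolated subsystem with state set $\mathbb R^n$. Its two level conditions hold with $\mu=\mathcal B(0,0)$ and $\beta=\kappa R^2$.

## 3 Growth Rates of the Noise-Free System

Consider $y_{k+1}=A_{e_k}y_k+B_{e_k}u_k$. A *plan* of length $T$ from counter $\vartheta$ assigns an input to each word of length less than $T$ that starts at $\vartheta$. Plans form a finite-dimensional vector space. For $0<p\le1$, define
$$
V_T^p(y,\vartheta)=\inf_{\text{random plans}}\ \max_{|w|=T}\ \mathbb E\|y_T(w)\|^p,\qquad
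a_T(p)=\max_\vartheta\sum_{i=1}^nV_T^p(\mathsf b_i,\vartheta),
$$
where $y_T(w)$ is the state reached from $y$ along the word $w$.

**Lemma 3.1.** *For every counter and every $a>a_T(p)$, there is a random plan that depends linearly on $y$, has finitely many realizations, and gives $y_T(w)=\Phi(w)y$ with $\mathbb E\|\Phi(w)\|^p\le a$ for all $w$. Moreover, the limit*
$$
\varrho_p:=\lim_{T\to\infty}a_T(p)^{1/(pT)}=\inf_{T\ge1} a_T(p)^{1/(pT)}
$$
*exists and is nondecreasing in $p$.*

**Proof.** Take a nearly optimal random plan for each $\mathsf b_i$. Only finitely many expectations matter, so Carathéodory's theorem lets us take it finitely supported. Combine these plans linearly, with the coordinates of $y$ as coefficients. Then $\|\Phi\|^p\le\sum_i\|\Phi\mathsf b_i\|^p$, which proves the first claim.

Following a plan of length $S$ by an independent linear plan of length $T$ gives $a_{S+T}\le a_Sa_T$, so the limit exists by Fekete's lemma. Jensen's inequality gives $V_T^q\le(V_T^p)^{q/p}$ for $q\le p$, and hence monotonicity. ∎

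We call $\varrho:=\varrho_1$ the *robust growth rate*. For $p=1$, a random plan can be replaced by its mean. Thus $V_T^1(\cdot,\vartheta)$ is a seminorm, and
$$
V^1_{T+1}(y,\vartheta)\le\max_eV_T^1(A_ey+B_eu,\vartheta^e)\quad\text{for all }u. \tag{3.1}
$$
Maxima and sums over $e$ always range over the enabled transitions.

The next lemma produces a random schedule under which the input has no effect on the mean of a suitable linear functional.

**Lemma 3.2.** *Let $\varrho>0$.*

*(i) There are seminorms $N_\vartheta$, with $N_0\ne0$, such that*
$$
\max_eN_{\vartheta^e}(A_ey+B_eu)\ge\varrho N_\vartheta(y)\quad\text{for all }y,u,\vartheta. \tag{3.2}
$$

*(ii) Let $D_\vartheta$ be the set of vectors $\ell$ with $N_\vartheta^*(\ell):=\sup\{\ell^\top y:N_\vartheta(y)\le1\}=1$. For every $\ell\in D_\vartheta$, there are $\lambda\ge\varrho$, probabilities $\pi_e$, and vectors $\ell_e\in D_{\vartheta^e}$ for those $e$ with $\pi_e>0$, such that*
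$$
\sum_e\pi_e\,\ell_e^\top(A_ey+B_eu)=\lambda\,\ell^\top y\quad\text{for all }y,u. \tag{3.3}
$$

**Proof.** (i) Fix $0<r<\varrho$ and put $M_T=\max_{0\le t\le T}r^{-t}V_t^1$. By (3.1),
$$
\max_eM_T(A_ey+B_eu,\vartheta^e)\ge r\big(M_T(y,\vartheta)-\|y\|\big).
$$
The maximum of $M_T$ over unit vectors and counters tends to infinity. After division by this maximum, the seminorms are $1$-Lipschitz. A subsequential limit is nonzero and satisfies (3.2) with $r$ in place of $\varrho$. A second limit, as $r\uparrow\varrho$, gives (3.2).

Starting from a point where $N_\vartheta$ is positive, (3.2) yields an infinite trajectory along which the seminorms remain positive. This trajectory visits counter zero, so $N_0\neq0$.

(ii) The functional $(y,u)\mapsto\varrho\,\ell^\top y$ is dominated by the left side of (3.2). By the Hahn–Banach theorem, it equals $\sum_e\tilde\ell_e^\top(A_ey+B_eu)$ for some vectors with $\theta:=\sum_eN^*_{\vartheta^e}(\tilde\ell_e)\le1$. Since $\ell\ne0$, we have $\theta>0$. Take $\pi_e=N^*_{\vartheta^e}(\tilde\ell_e)/\theta$, $\ell_e=\tilde\ell_e/N^*_{\vartheta^e}(\tilde\ell_e)$ and $\lambda=\varrho/\theta$. ∎

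Fix $\ell_0\in D_0$ and apply (ii) repeatedly, drawing each transition according to $\pi$. This defines a law $\mathbb Q$ on schedules, together with vectors $\ell_k$ and numbers $\lambda_k\ge\varrho$ determined by the first $k$ transitions. Each nonempty $D_\vartheta$ is the unit sphere of a norm on a subspace, so $c\le\|\ell_k\|\le C$.

The number of words of length $T$ is $\exp(hT+o(T))$, where the *schedule entropy* $h>0$ solves $\sum_{d=\varepsilon_1}^{\varepsilon_2}\exp(-(d+1)h)=1$.

We call the SHS *controllable along every schedule* if there is an $L$ such that, along each word of length $L$, every state of the noise-free system can be steered to zero. The inputs may depend on the whole word (cf. Babaali and Egerstedt, 2003). This property is generic: for each word of length $n$, rank deficiency of the reachability matrix is a polynomial condition, and it fails when both transitions equal one controllable pair.

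**Proposition 3.3.** *One has $\varrho\exp(-h(1-p)/p)\le\varrho_p\le\varrho$. If the SHS is controllable along every schedule, then $\varrho_p\to0$ as $p\to0$.*

**Proof.** The upper bound is monotonicity. For the lower bound, let $\varrho>0$. Iterating (3.3) shows that every plan from $(y,0)$ satisfies
$$
\ell_0^\top y=\sum_{|w|=T}\mathbb Q(w)\,\frac{\ell_T(w)^\top y_T(w)}{\lambda_0\cdots\lambda_{T-1}} .
$$
Since $p\le1$, this gives $|\ell_0^\top y|^p\le C\varrho^{-pT}\sum_w\mathbb Q(w)^p\|y_T(w)\|^p$. By Hölder's inequality, $\sum_w\mathbb Q(w)^p\le\exp((1-p)hT+o(T))$. Choose $y=\mathsf b_i$ with $\ell_0^\top\mathsf b_i\ne0$ and average over the random plan to obtain the bound.

For the last claim, fix a word of length $L$. Let $E_t$ be the subspace of states at step $t$ that can be steered to zero along the rest of the word. Then $E_0=\mathbb R^n$, $E_L=\{0\}$, and some linear feedback maps $E_t$ into $E_{t+1}$. Collecting these feedbacks over all words gives gains $K_0,\dots,K_{M-1}$ such that each word admits indices $i_0,\dots,i_{L-1}$ with
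$$
(A_{e_{L-1}}+B_{e_{L-1}}K_{i_{L-1}})\cdots(A_{e_0}+B_{e_0}K_{i_0})=0. \tag{3.4}
$$
Choose the gains independently and uniformly at random. Each block of $L$ steps then has product zero with probability at least $M^{-L}$. In all cases the product has norm at most some $C_0$ independent of $p$. Hence $\varrho_p^L\le C_0(1-M^{-L})^{1/p}\to0$. ∎

## 4 Existence of an A-CBC

We first show that the augmented model is qualitatively complete for safe radii below the diffusive scale $\sqrt T$.

**Theorem 4.1.** *For the SHS of Section 2, the following are equivalent:*

*(a) $\varrho<1$;*

*(b) an A-CBC exists;*

*(c) $R_{\rm aug}(T)=O(\sqrt{\ln T})$;*

*(d) $\liminf_{T\to\infty}R_{\rm fix}(T)/\sqrt T=0$.*

**Proof.** For $r>\varrho$, let $W_\vartheta(y)$ be the infimum, over infinite deterministic plans, of $\sup r^{-k}\|y_k\|$, where the supremum is over schedules and times. Choose $L$ with $a_L(1)<r^L$ and repeat the mean of the linear plan of Lemma 3.1. This shows that $\|y\|\le W_\vartheta(y)\le C\|y\|$. Since plans can be added and scaled, $W_\vartheta$ is a norm.

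Splitting off the first step of a plan gives
$$
\min_u\max_eW_{\vartheta^e}(A_ey+B_eu)\le rW_\vartheta(y).
$$
The minimum is attained because the expression is coercive in $u$ modulo $\bigcap_e\ker B_e$. Use a Borel selection of minimizers as feedback. Under every scheduler,
$$
W_{\vartheta_{k+1}}(x_{k+1})\le rW_{\vartheta_k}(x_k)+C\|\xi_k\|. \tag{4.1}
$$

Suppose (a) holds and take $r<1$. Since $(ra+b)^2\le ra^2+b^2/(1-r)$, the function $\mathcal B=W^2$ is an A-CBC. Also, $\max_{k\le T}\|x_k\|\le C\max_{k<T}\|\xi_k\|$, which gives (c). Clearly (c) implies (d).

Now suppose $\varrho\ge1$. We show that (b) and (d) both fail. Fix a controller and draw the schedule from $\mathbb Q$, independently of the noise and the seed. Let $\mathcal F_k$ be generated by the seed and the history up to time $k$, and put $Y_k=\ell_k^\top x_k$. By (3.3) and Jensen's inequality,
$$
\mathbb E[Y_{k+1}^2\mid\mathcal F_k]=\sum_e\pi_e\big[(\ell_e^\top\hat x_k(e))^2+\ell_e^\top\Sigma_e\ell_e\big]\ge Y_k^2+c. \tag{4.2}
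$$
Thus $\mathbb E\|x_k\|^2\to\infty$. The feedback of an A-CBC would give $\kappa\,\mathbb E\|x_k\|^2\le\mathcal B(0,0)+\eta/(1-\gamma)$, so (b) fails.

To refute (d), we must exclude that (4.2) is caused by rare, very large inputs. Let $\zeta$ be the first time $k$ at which either $\|x_k\|>R$, or $\|\hat x_k(e)\|>2R$ for *every* enabled $e$. We claim that
$$
|\ell_e^\top\hat x_k(e)|\le CR\qquad\text{whenever }k<\zeta\text{ and }\pi_e>0. \tag{4.3}
$$
Indeed, some enabled $e'$ has $\|\hat x_k(e')\|\le2R$, so $\|B_{e'}\nu_k\|\le CR$. Write $\nu_k=u+u'$ with $\|u\|\le CR$ and $B_{e'}u'=0$. Identity (3.3) with $y=0$ gives $\sum_e\pi_e\ell_e^\top B_eu'=0$. At most two transitions are enabled and the term of $e'$ vanishes, so every term vanishes. This proves (4.3).

It follows that $|Y_{\zeta\wedge T}|\le CR+C\max_{k<T}\|\xi_k\|$. Summing (4.2) up to $\zeta\wedge T$ gives, for $T\ge2$,
$$
\mathbb P\{\zeta\ge T\}\le C(R^2+\ln T)/T.
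$$
On $\{\zeta<T\}$, the state has left the ball of radius $R$ by time $\zeta+1$, unless the noise at step $\zeta$ has norm at least $R$. Take $R=c_1\sqrt T$. The risk averaged over $\mathbb Q$, and hence the risk of some fixed schedule, is at least $1-Cc_1^2-o(1)$. This exceeds $\delta$ for small $c_1$ and large $T$, so (d) fails. ∎

**Theorem 4.2.** *If $\varrho>1$, then $R_{\rm aug}(T)^{1/T}\to\varrho$.*

**Proof.** For $r>\varrho$, inequality (4.1) gives $\max_{k\le T}\|x_k\|\le Cr^T\sum_{k\ge0}r^{-k}\|\xi_k\|$. This proves the upper bound.

For the lower bound, let the scheduler maximize $N_{\vartheta_k^e}(\hat x_k(e))$ among the enabled $e$ with $N_{\vartheta_k^e}\ne0$. Such an $e$ always exists, by (3.2) and $N_0\ne0$. Put $Y_k=N_{\vartheta_k}(x_k)$, and take a functional in $D_{\vartheta_{k+1}}$ that attains the seminorm at $\hat x_k(e_k)$. Then
$$
Y_{k+1}\ge|b_k+\omega_k|,\qquad b_k\ge\varrho Y_k,
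$$
where, given the past, $b_k$ is known and $\omega_k$ is centered Gaussian with variance $s_k^2\in[c,C]$. Choose $\theta>0$ with $1+2\theta C\le\varrho^2$. A Gaussian integral gives
$$
\mathbb E\big[\exp(-\theta Y_{k+1}^2)\mid\text{past}\big]\le\frac{\exp\big(-\theta b_k^2/(1+2\theta s_k^2)\big)}{\sqrt{1+2\theta s_k^2}}\le\frac{\exp(-\theta Y_k^2)}{\sqrt{1+2\theta c}} .
$$
Hence $Y_k\to\infty$ in probability, uniformly over controllers. Moreover,
$$
Y_T\ge\varrho^{T-k}\Big(Y_k+\sum_{t=k}^{T-1}\varrho^{k-t-1}\omega_t\Big),
$$
and the sum has bounded second moment. For a large fixed $k$, the bracket exceeds one with probability at least $(1+\delta)/2$. Thus $R_{\rm aug}(T)\ge c\varrho^T$ for large $T$. ∎

## 5 Safety without an A-CBC

We now present the main result.

**Theorem 5.1.** *Consider the SHS of Section 2, and let $0<p\le1$ and $R\ge2$.*

*(i) If $\varrho_p<1$, then one deterministic controller achieves $P_{\rm fix}(T,R)\le CT/R^p$ for all $T$ and $R$.*

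*(ii) If $\varrho_p>1$, then $P_{\rm fix}(T,R)\ge1-\exp(-cT/R^p)$ whenever $T\ge C\ln R$.*

*Consequently, for large $T$, one has $R_{\rm fix}(T)\le CT^{1/p}$ in case (i) and $R_{\rm fix}(T)\ge cT^{1/p}$ in case (ii).*

**Proof.** (i) Apply $\nu_0=0$, so that $x_1$ reveals $\xi_0$. Evaluate at $\|\xi_0\|$ its conditional distribution function given $\lceil\|\xi_0\|\rceil$. The result is uniform on $[0,1]$ and independent of $\lceil\|\xi_0\|\rceil$. Splitting its digits gives independent uniform variables $U_0,U_1,\dots$, all known to the controller.

Choose $L$ with $a_L(p)<1/2$, and put $t_i=1+iL$. At time $t_i$, use $U_i$ to draw the linear plan of Lemma 3.1, and execute it for $L$ steps with $y=x_{t_i}$. Under a fixed schedule, the resulting matrix $\Phi_i$ depends only on $U_i$, and $\mathbb E\|\Phi_i\|^p\le1/2$. We have $\|x_{t_i}\|^p\le Z_i$, where
$$
Z_0=C\lceil\|\xi_0\|\rceil^p,\qquad Z_{i+1}=\|\Phi_i\|^pZ_i+C\sum_{t_i\le k<t_{i+1}}\|\xi_k\|^p .
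$$
Since $\Phi_i$ is independent of $Z_i$, the means $\mathbb EZ_i$ are bounded. The plans have finitely many realizations, so $\mathbb E\|x_k\|^p\le C$ also holds inside the blocks. Markov's inequality and a union bound prove (i).

(ii) Fix $1<s<r<\varrho_p^{\,p}$ and a controller, defined for all times. For a word $v$ starting at counter zero, let $S(v)$ be the probability that $\|x_k\|\le R$ for all $k\le|v|$ under $v$.

*Claim. There is $c_0>0$, independent of $R$ and of the controller, such that every $v$ with $S(v)>0$ has a nonempty continuation $v'$ with*
$$
S(vv')\le\big(1-c_0s^{|v'|}R^{-p}\big)S(v). \tag{5.1}
$$

Suppose that this fails for some $v$. Write $\mathbb P_v$ for probability conditioned on staying safe along $v$. Then
$$
\mathbb P_v\{\text{exit during }v'\}<c_0s^{|v'|}R^{-p}\quad\text{for every nonempty continuation }v'. \tag{5.2}
$$
We use the controller to build random plans that contradict the definition of $\varrho_p$.

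*Step 1: two simulated copies.* Fix $\mathsf b_i$ and a counter $\vartheta$. Choose a continuation $v_\vartheta$ of $v$ that ends at $\vartheta$ and has length between $1$ and $2\varepsilon_2+1$. Simulate the closed loop along $vv_\vartheta$ under $\mathbb P_v$, omitting the last additive noise. Replace this noise by $z$ in one copy and by $z+\mathsf b_i$ in a second copy, where $z$ is independent and uniform on the unit ball.

From then on, drive both copies with the same simulated noise and with the transitions that the plan observes. The Gaussian density is bounded below on the ball of radius two. Therefore, along any word, the law of each copy has density at most $C$ with respect to $\mathbb P_v$.

Let the plan apply the second copy's input minus the first copy's. The difference $y_t$ of the two states then follows the noise-free dynamics from $y_0=\mathsf b_i$.

*Step 2: stopping.* Let $\zeta\ge0$ be the first step of the plan at which, in either copy, $\|\hat x(e)\|>R$ for *some* enabled $e$. The noises cancel, so $\|y_t\|\le2R$ for all $t\le\zeta$.

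If $\|\hat x(e)\|>R$ and $e$ is taken, then by symmetry of the noise the next state is outside the ball with probability at least $1/2$. Apply (5.2) to the continuation consisting of $v_\vartheta$, the first $t$ observed transitions, and $e$. Summing over $e$ and over both copies gives, along every word,
$$
\mathbb P\{\zeta=t\}\le Cc_0s^tR^{-p}. \tag{5.3}
$$

*Step 3: restarting.* If $\zeta<T$, switch at time $\zeta$ to an independent, nearly optimal linear plan of length $T-\zeta$. Lemma 3.1 and (5.3) give
$$
a_T(p)\le n(2R)^p\Big(1+Cc_0R^{-p}\sum_{t=0}^{T-1}s^t\,a_{T-t}(p)\Big).
$$
The powers of $R$ cancel in the second term. Hence $b_T:=r^{-T}a_T(p)$ satisfies
$$
b_T\le n(2R)^p+\frac{Cc_0}{1-s/r}\,\max_{1\le t\le T}b_t .
$$
Choose $c_0$ so that the last coefficient is at most $1/2$. Then $b_T\le2n(2R)^p$ for every $T$, and so $\varrho_p^{\,p}\le r$. This contradiction proves the claim.

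Since $S\ge0$, inequality (5.1) forces $|v'|\le C\ln R$. Also, $s^{|v'|}\ge|v'|\ln s$. Start from the empty word and append such continuations for as long as $S$ is positive and the total length stays at most $T$. The resulting word has
$$
S\le\exp\big(-c_0\ln s\,(T-C\ln R)R^{-p}\big).
$$
Any schedule extending this word proves (ii). ∎

**Corollary 5.2.** *Suppose that $\varrho>1$ and that the SHS is controllable along every schedule. Then $R_{\rm aug}(T)=\varrho^{T+o(T)}$, whereas*
$$
T^{\,1+\ln\varrho/h-o(1)}\le R_{\rm fix}(T)\le T^{O(1)}. \tag{5.4}
$$
*If, in addition, $\varrho_p=1$ holds for at most one $p$, then*
$$
R_{\rm fix}(T)=T^{1/p^*+o(1)},\qquad p^*=\sup\{p:\varrho_p<1\}.
$$

**Proof.** By Proposition 3.3, $\varrho_p<1$ for small $p$, and $\varrho_p>1$ whenever $1\le 1/p<1+\ln\varrho/h$. Under the additional assumption, monotonicity gives $\varrho_p<1$ for $p<p^*$ and $\varrho_p>1$ for $p>p^*$. Now apply Theorems 4.2 and 5.1. ∎

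**Remark 5.3.** Multiplying both matrices $A_e$ by $t>0$ multiplies every $\varrho_p$ by $t$, because the inputs can be rescaled. A monotone function takes at most countably many values more than once. The additional assumption therefore holds for all but countably many $t$.

A polynomial radius requires neither memory nor the counter.

**Proposition 5.4.** *If the SHS is controllable along every schedule, then a static, discontinuous, piecewise linear feedback has risk at most $CT/R^p$ under every schedule, for some $p>0$.*

**Proof.** With the gains in (3.4), put $\nu(x)=K_{i(x)}x$, where $i(x)$ is the integer part of the first coordinate of $x$, reduced modulo $M$. Given the history up to time $k$, each value of $i(x_{k+1})$ has probability at least some $q>0$, because the noise is nondegenerate Gaussian.

Over $L+1$ steps, $\|x_{k+L+1}\|\le\|\Phi\|\|x_k\|+C\sum_{t=k}^{k+L}\|\xi_t\|$, where $\Phi$ is the product of the closed-loop matrices and $\|\Phi\|\le C_0$. By (3.4), $\Phi=0$ with conditional probability at least $q^L$. Hence
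$$
\mathbb E\|x_{k+L+1}\|^p\le(1-q^L)C_0^p\,\mathbb E\|x_k\|^p+C .
$$
For small $p$ these moments are bounded, and Markov's inequality with a union bound completes the proof. ∎

**Remark 5.5.** The gap between (5.4) and Theorem 4.2 occurs on a nonempty open set of systems. Take $n=4$, one input, $(\varepsilon_1,\varepsilon_2)=(1,2)$ and $J=I$. Write $F=A_{\mathsf f}$ and $G=B_{\mathsf f}$, and let $H,FH,G,F^{-1}G$ be linearly independent. The two cycles from counter one, $\mathsf{jf}$ and $\mathsf{fjf}$, share their first input and send $y$ to
$$
y'=F(y+Hu_1)+Gu_2,\qquad y''=F(Fy+Gu_1+Hu_3)+Gu_4 .
$$
If both vanish, then $-FHu_1+G(u_1-u_2)+Hu_3+F^{-1}Gu_4=0$, so $u=0$ and $y=0$. The map $(y,u)\mapsto(y',y'')$ is thus injective, and $\max(\|y'\|,\|y''\|)\ge c\|y\|$ for all inputs. After scaling as in Remark 5.3, we may take $c>1$, which forces $\varrho>1$. Injectivity and this strict inequality survive small perturbations, and controllability along every schedule holds on an open dense set.

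## 6 Case Study

### 6.1 Exact exponent for a planar system

Consider a position $s$ that is amplified by a factor $g>0$ at each jump, and a velocity $z$ that the controller can set only at jumps:
$$
\begin{cases}
\mathsf ds=z\,\mathsf dt+\mathsf d\mathbb W^1_t,\quad \mathsf dz=\mathsf d\mathbb W^2_t, & t\notin\Delta,\\
s(t)=g\,s(t^-)+\varsigma^1(t),\quad z(t)=\nu(t)+\varsigma^2(t), & t\in\Delta .
\end{cases}
$$
Let $\tau=1$ and $(\varepsilon_1,\varepsilon_2)=(d,d+1)$.

**Proposition 6.1.** *An A-CBC exists if and only if $g<2d+1$. If $g=2d+1$, then $R_{\rm fix}(T)=\Theta(\sqrt T)$. If $g>2d+1$, then $R_{\rm aug}$ grows exponentially, while $R_{\rm fix}(T)=T^{1/p^*+o(1)}$, where $p^*\in(0,1)$ solves*
$$
d^{\,p}+(d+1)^p=g^p. \tag{6.1}
$$

**Proof.** Put $v_p=g^p/(d^p+(d+1)^p)$. We show that $\varrho_p^{\,p}$ lies between $v_p^{1/(d+1)}$ and $v_p^{1/(d+2)}$.

In the noise-free system, let $(s,z)$ be the state just after a jump. The plan chooses $z$ knowing $s$. After the next jump, the position is either $s'=g(s+dz)$ or $s''=g(s+(d+1)z)$. These two cycles take $d+1$ and $d+2$ transitions, respectively.

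For the upper bound, choose $z=-s/d$ or $z=-s/(d+1)$ with probabilities proportional to $d^p$ and $(d+1)^p$. Then $\mathbb E|s'|^p=\mathbb E|s''|^p=v_p|s|^p$, and the state is bounded by $C|s|$ during the cycle.

For the lower bound, observe that $(d+1)s'-ds''=gs$ for every $z$. Hence
$$
(d+1)^p|s'|^p+d^p|s''|^p\ge g^p|s|^p .
$$
Draw the short and long cycles independently, with probabilities proportional to $(d+1)^p$ and $d^p$. Let $\underline v$ be the smaller of $v_p^{1/(d+1)}$ and $v_p^{1/(d+2)}$. Under every plan, $\underline v^{-k}|s_k|^p$, observed just after the jumps, is a submartingale. Stop it at the first such time $k\ge T$. The inputs after time $T$ have not yet affected the position, so $|s_k|\le C\|y_T\|$. Starting from $(s,z)=(1,0)$, we obtain $\mathbb E\|y_T\|^p\ge c\,\underline v^T$, as required.

Thus $\varrho_p-1$ has the sign of $v_p-1$. We have $v_1=g/(2d+1)$. For $g>2d+1$, the function $p\mapsto v_p$ increases strictly from $1/2$ to $v_1>1$. Theorems 4.1, 4.2 and 5.1 now give every claim except the upper bound at $g=2d+1$.

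In that case use $\nu=-2s$. Under a fixed schedule, the positions just before the jumps form a centered Gaussian random walk, up to deterministic signs. Kolmogorov's inequality gives $R_{\rm fix}(T)=O(\sqrt T)$. ∎

### 6.2 Comparison study

For $d=1$ and $g=4$, equation (6.1) says that $2^{p^*}$ is the golden ratio. The SHS has $R_{\rm fix}(T)=T^{1.4404\ldots+o(1)}$, while its A-SHS needs radius at least $c\,(4/3)^{T/3}$.

The family also shows that the general results are sharp. At $g=2d+1$, the radius is of order $\sqrt T$ and no A-CBC exists, so the scale in Theorem 4.1(d) cannot be raised. As $g$ ranges over $(2d+1,\infty)$, the exponent $1/p^*$ takes every value in $(1,\infty)$.

Finally, fix $b>1$, put $g=(2d+1)b$, and let $d\to\infty$. Then $d\ln\varrho\to\ln b$ and $dh\to\ln2$, while (6.1) gives $1/p^*\to1+\log_2b$. The lower exponent $1+\ln\varrho/h$ in (5.4) is therefore attained in the limit.

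## 7 Conclusion

For linear SHSs with unconstrained inputs and nondegenerate Gaussian noise, an A-CBC exists exactly when the state can be kept within radius $o(\sqrt T)$. When $\varrho>1$, the augmented model needs an exponential radius. An SHS that is controllable along every schedule needs only a polynomial one, with exponent determined by the point at which $\varrho_p$ crosses one. If $\varrho_p=1$ on a whole interval, our results bound the exponent but do not determine it. Nonlinear dynamics, bounded inputs and networks with asynchronous jumps are not treated here.
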